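# Betti numbers and torsion in the invariant sets of deep ReLU neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow keeps the weights of a ReLU network on an intersection of quadrics, called the invariant set. With one hidden layer, Nurisso, Leroy and Vaccarino computed its Poincaré polynomial by splitting it into a product. We study deep networks, where that splitting fails. We give explicit formulas for the Poincaré polynomial, valid for every initialization, for densely connected networks of any depth and for fully connected networks with two hidden layers. In both cases the integral cohomology is torsion-free. We then prove that the cohomology of any finite simplicial complex occurs, up to a degree shift, as a direct summand for a fully connected network on an open set of initializations. Every finite abelian group occurs already at a fixed depth, and also at a fixed width.

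## 1 Introduction

At each hidden neuron $v$ of a ReLU network, gradient flow conserves the *balance* $c_v$, the squared norm of the incoming weights minus that of the outgoing weights [4]. Training therefore takes place on a level set $\mathcal H(c)$ chosen at initialization. For one hidden layer, $d$ inputs and $e$ outputs, the main theorem of [1] gives the Poincaré polynomial
$$p_{\mathcal H(c)}(x)=(1+x^{d-1})^{l_+}(1+x^{e-1})^{l_-},\tag{1}$$
where $l_+$ and $l_-$ count the positive and negative balances.

The proof uses the fact that distinct hidden neurons share no weights. A second hidden layer couples the equations, and the topology then depends on the magnitudes of the balances as well as their signs. We ask how far an explicit count such as (1) extends, and what happens beyond that range.

**Main contributions.**

1. For densely connected networks of any depth and every $c$, the integral cohomology is free, with a basis indexed by certain orderings of the neurons (Theorem 1). Formula (1) is the case of one hidden layer.
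2. For fully connected networks with two hidden layers and every $c$, we prove freeness and compute the Poincaré polynomial. The formula also covers deeper networks under a sign condition on the other layers (Theorem 2).
3. Fully connected networks realize the cohomology of every finite simplicial complex as a shifted summand (Theorem 3). Arbitrary torsion occurs at a fixed depth and at a fixed width (Corollary 2).

## 2 Related work

The closest work after [1] is that of Nurisso, Leroy, Petri and Vaccarino [2], which characterizes connectedness and describes singularities for arbitrary feed-forward architectures. Leroy, Nurisso and Vaccarino [3] show that the invariant sets of one architecture become homeomorphic once parameters with dead neurons are removed. Our results concern the cohomology of the whole set in all degrees.

The cohomology of an intersection of diagonal quadrics classically splits into contributions from simplicial complexes [5, 6, 7]. Ordered partitions with positive partial sums appear in Reineke's formula for quiver moduli [10] and its categorification [11]. Related complexes resolve ideals attached to graphs [12, 13]. Proposition 1 assembles these ideas, and we claim no novelty for it. Our contribution is to evaluate the resulting complexes for the architectures above.

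Bosio and Meersseman [8] obtain arbitrary torsion in intersections of quadrics by choosing the quadratic forms. For a fully connected network, the forms are fixed by the layer sizes and only the right-hand side $c$ is free. Our construction uses a substitution rule modeled on Csorba's edge subdivision [15]. It also uses the idea of removing crossings up to suspension, due to Skwarski for independence complexes and reproved by Barmak [16]. Part of Lemma 4 is the near-cone argument of Björner and Kalai [14].

## 3 Setup and preliminaries

### 3.1 Architectures

A network is a finite directed acyclic graph with a weight $\theta_a$ on each edge $a$. Every hidden neuron lies on a path from an input to an output. Biases, if present, are edges from an extra input. The hidden neurons form layers $V_1,\dots,V_L$, with no edges inside a layer.

- The network is **fully connected** if each layer feeds all of the next layer and nothing else. The inputs precede $V_1$ and the outputs follow $V_L$. Biases are optional.
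- It is **densely connected** if each hidden neuron feeds all hidden neurons of all later layers, receives an edge from some input, and sends an edge to some output.

The network of [1] is both.

### 3.2 Conserved quantities and the invariant set

As in [2], glue all inputs and outputs into one *root* $r$. This gives a strongly connected directed multigraph $G=(V,E)$ whose directed cycles all pass through $r$. For $\xi\in\mathbb R^E$, let $(B\xi)_v$ be the sum of $\xi$ over edges entering $v$ minus its sum over edges leaving $v$.

Given the hidden balances, define $c_r$ so that $\sum_{v\in V}c_v=0$. The **invariant set** is
$$\mathcal H(c)=\{\theta\in\mathbb R^E: B\theta^2=c\},$$
with the square taken coordinatewise. The equation at $r$ follows from the others. Cohomology has integer coefficients throughout, and $p_X(x)=\sum_n\operatorname{rank}H^n(X)\,x^n$.

**Lemma 1.** *Suppose that a hidden neuron $v$ has $c_v>0$ and that all its $n$ incoming edges start at $r$. Then $\mathcal H(c)$ is homeomorphic to $S^{n-1}$ times the invariant set of the network obtained by deleting these edges and making $v$ an input. The same holds for $c_v<0$, with outgoing edges and outputs.*

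*Proof.* These $n$ weights occur in the equation of no other hidden neuron. The equation of $v$ prescribes their squared norm as a strictly positive continuous function of the other weights. ∎

### 3.3 Ordered partitions

The following definitions apply to any finite directed multigraph and any $c$ with sum zero. Write $c(S)=\sum_{v\in S}c_v$, and call $S\subseteq V$ **positive** if $c(S)>0$.

An ordered partition of $V$ is given by a surjection $y:V\to\{0,\dots,k\}$. Its **flag** is the chain of sets $S_i=\{y<i\}$, $1\le i\le k$, and $k$ is the length of the flag. An edge $u\to v$ is **backward** if $y(v)<y(u)$. Equivalently, it enters some $S_i$.

For $J\subseteq E$, let $\mathcal F_J(G,c)$ be the free abelian group on the flags of positive sets whose set of backward edges is exactly $J$. A flag of length $k$ has degree $|J|-k$. The differential deletes $S_i$ with sign $(-1)^i$, omitting terms whose backward set is smaller than $J$.

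**Proposition 1.** *For every network and every $c$,* $\;H^n(\mathcal H(c))\cong\bigoplus_{J\subseteq E}H^n(\mathcal F_J(G,c))$.

Appendix C.1 gives a proof that includes singular invariant sets.

## 4 Topology of the invariant set

Fix a total order $\prec$ on the hidden neurons. Earlier layers come first, each layer is sorted by decreasing balance, and ties are broken arbitrarily.

**Densely connected networks.** A *word* $w=(w_1,\dots,w_m)$ is an ordered partition of $V$ in which every part is a single neuron, except possibly the part $R$ containing $r$. A position $1\le i<m$ is a *descent* if $w_i=R$, or $w_{i+1}=R$, or $w_i\succ w_{i+1}$. Let $\operatorname{des}(w)$ count descents and $\operatorname{back}(w)$ count backward edges. Call $w$ **admissible** if, for every $1\le i<m$,
$$c(w_1)+\dots+c(w_i)>0\iff i\text{ is a descent}.$$

**Theorem 1.** *For a densely connected network of any depth and every $c$, the cohomology of $\mathcal H(c)$ is free and*
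$$p_{\mathcal H(c)}(x)=\sum_{w\text{ admissible}}x^{\operatorname{back}(w)-\operatorname{des}(w)}.$$

The proof is in Appendix C.2.

**Corollary 1.** *For the network of [1], Theorem 1 reduces to (1).*

*Proof.* Consider the letters before $R$ in an admissible word. If there are any, their total is positive. Suppose that some partial sum among them is nonpositive, and let $i\ge1$ be the last such position. It is not a descent, so $c(w_i)\ge c(w_{i+1})>0$ and the preceding partial sum is negative. Continuing backward makes the empty sum negative, a contradiction.

Thus these letters form an arbitrary set of positive neurons in decreasing $\prec$-order. Each adds $d$ backward edges and one descent. Symmetrically, the letters after $R$ form an arbitrary set of negative neurons, each adding $e$ backward edges and one descent. ∎

**Two coupled layers.** Consider a fully connected network satisfying the following condition, which is vacuous when $L=2$.

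> (A) For some $1\le\ell<L$, all hidden balances before $V_\ell$ are positive and all those after $V_{\ell+1}$ are negative.

Put $U=\{u\in V_\ell:c_u\le0\}$ and $W=\{v\in V_{\ell+1}:c_v\ge0\}$. Lemma 1 successively removes every other hidden neuron $v$. Each contributes a sphere $S^{n_v-1}$, where $n_v$ is its in-degree if $c_v>0$ and its out-degree if $c_v<0$. The remaining graph on $\{r\}\cup U\cup W$, with $c_r$ recomputed, is the **core**.

A **pattern** is an ordered partition $A=(A_1,\dots,A_m)$ of the vertices such that:

- the part $R$ containing $r$ induces a strongly connected subgraph;
- every other part, called a *run*, lies in one layer;
- adjacent runs lie in different layers.

Write $P_j=A_1\cup\dots\cup A_j$ and $\tau=x^{-1}$. For $1\le j<m$, the *junction* $j$ is *hard* if some edge goes from $A_{j+1}$ to $A_j$, and *soft* otherwise. Its weight is $\tau$ if it is hard and $c(P_j)>0$. Its weight is $1$ if it is soft and $c(P_j)\le0$. Otherwise its weight is $0$.

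The run $A_j$ has weight $\pi(A_j,c(P_{j-1}))$, where
$$\pi(Q,s)=\sum_u\tau^{\operatorname{des}(u)}.\tag{2}$$
The sum is over the orderings $u$ of $Q$ such that, for $1\le i<|Q|$, we have $s+c(u_1)+\dots+c(u_i)>0$ exactly when $u_i\succ u_{i+1}$.

A run $A_j$ is *exposed* if it meets $R$ at a soft junction. Of its two ends $P_{j-1},P_j$, the one at that junction is *inner* and the other is *outer*. Let $\alpha$ and $\gamma$ be the values of $c$ at the inner and outer ends, and let $\pi$ be the weight of the run. Assign it a pair $(\mu,\mu')$ as follows.

| Position in the pattern | Condition | $(\mu,\mu')$ |
|---|---|---|
| first or last | $\alpha\le0$ | $(1,1)$ |
| first or last | $\alpha>0$ | $(0,\pi)$ |
| interior | $\alpha\le0$ | $(0,0)$ |
| interior | $\alpha>0$, $\gamma>0$ | $(\tau,\tau)$ |
| interior | $\gamma\le0<\alpha$, $\pi=1$ | $(\tau,0)$ |
| interior | $\gamma\le0<\alpha$, $\pi\ne1$ | $(\tau,\tau+\pi)$ |

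Let $\omega(A)$ be the product of the weights of the unexposed runs, the weights of the junctions bordering no exposed run, and the factor
$$\begin{cases}1&\text{with no exposed run},\\ \mu&\text{with one},\\ \mu_1\mu_2&\text{with two, if }\mu_1'\mu_2'=0,\\ \tau(\mu_1'\mu_2'-\mu_1\mu_2)&\text{with two, if }\mu_1'\mu_2'\neq0.\end{cases}\tag{3}$$

**Theorem 2.** *For a fully connected network satisfying (A), and in particular for two hidden layers and every $c$, the cohomology of $\mathcal H(c)$ is free and*
$$p_{\mathcal H(c)}(x)=\prod_{\substack{v\text{ hidden}\\ v\notin U\cup W}}(1+x^{n_v-1})\sum_{A\text{ pattern of the core}}x^{\operatorname{back}(A)}\,\omega(A).$$

The proof is in Appendix C.3.

## 5 Taking depth into account

Theorems 1 and 2 might suggest that complete connections between layers always prevent torsion. The next theorem shows that they do not.

A simplicial complex has *pathwidth at most $b$* if its vertices can be numbered so that, for each $j$, at most $b$ vertices $i\le j$ share a face with a vertex larger than $j$. Every finite complex satisfies this for some $b$.

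**Theorem 3.** *For every $b$ there is a constant $C_b$ with the following property. For every finite simplicial complex $\Delta$ of pathwidth at most $b$, there is $M$ such that the conclusion below holds for each fully connected network with either*

1. *at least $C_b$ hidden layers, all of width at least $M$; or*
2. *at least $M$ hidden layers, all of width at least $C_b$.*

*There are an integer $N$ and a nonempty open set of hidden balance vectors $c$ on which $\mathcal H(c)$ is a smooth manifold and, for every $i$,*
$$\widetilde H^i(\Delta)\ \text{ is a direct summand of }\ H^{i+N}(\mathcal H(c)).$$
*The input and output dimensions are arbitrary, and biases are allowed.*

The proof is in Appendix C.4. We choose $c$ so that one summand $\mathcal F_J$ has the cohomology of a superlevel set of a planar circuit of additions and maxima. Adding a Boolean variable to a wire splits this cohomology according to the value carried by the wire. Passing to a summand therefore imposes local constraints on the circuit, and these suffice to encode $\Delta$.

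**Corollary 2.** *There is an absolute constant $C$ such that every finite abelian group is a summand of the cohomology of a smooth invariant set of a fully connected network with $C$ hidden layers. The same holds for fully connected networks of width $C$. In both families, the Betti numbers can depend on the coefficient field.*

*Proof.* For $m\ge2$, take vertices $a_0,a_1,a_2,o,u_1,\dots,u_{3m}$, in this order, and triangles
$$\{o,u_i,u_{i+1}\},\qquad\{u_i,u_{i+1},a_{i+1}\},\qquad\{u_i,a_i,a_{i+1}\}.$$
The indices of $u$ are taken modulo $3m$ and those of $a$ modulo $3$. This is a disc attached to a circle with degree $m$, so its $H^2$ is $\mathbb Z/m$. Disjoint unions of such complexes have pathwidth at most $6$, so $C=C_6$ works. The last claim follows from the universal coefficient theorem. ∎

## 6 Examples

Take layer sizes $(d,1,1,e)$ without biases, with hidden neurons $u\to v$ and balances $c_u=-1$, $c_v=2$. The middle weight satisfies $\theta_{uv}^2\ge2$, and solving the equations gives $\mathcal H(c)\cong S^0\times S^{d-1}\times\mathbb R^e$. In Theorem 2, the patterns $(V)$ and $(v,r,u)$ each contribute $1$. The patterns $(u,v,r)$ and $(v,u,r)$ each contribute $x^{d-1}$. All others contribute $0$, in agreement with the direct calculation.

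Now add a neuron of positive balance to the first hidden layer and one of negative balance to the second. The core becomes densely connected. Its admissible words are $(R)$, $(v,R)$, $(R,u)$, $(v,R,u)$, $(u,v,R)$ and $(v,u,R)$. Hence
$$p_{\mathcal H(c)}(x)=(1+x^{d-1})(1+x^{e-1})(1+3x+2x^d).$$
The total rank is $24$, so this invariant set is not homotopy equivalent to a product of spheres.

## 7 Conclusions

Formula (1) extends to an explicit, torsion-free count for densely connected networks and for two coupled fully connected layers. For deeper fully connected networks, no single Poincaré polynomial can be valid over all fields in general. Their invariant sets carry arbitrary torsion, and it persists under small changes of the initialization.

## 8 Limitations

We do not optimize $C$. The least number of fully connected hidden layers allowing torsion lies between $3$ and $C$, and we do not determine it. The sums in Theorems 1 and 2 may have very many terms. The open sets of Theorem 3 have positive probability under Gaussian initialization, but we give no lower bound on it. Finally, higher cohomology describes the training space and does not by itself obstruct an individual trajectory.

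## A Topological and combinatorial tools

Besides the Künneth formula and Alexander duality, we use three known facts.

**(F1)** [9] In a finite directed multigraph with $c(V)=0$, the following are equivalent for $F\subseteq E$:

- there is $\xi\ge0$ with $B\xi=c$ and $\xi|_F=0$;
- no positive set has all its entering edges in $F$.

Let $K(G,c)$ be the family of such $F$. For any family $K$, write $K_J=\{F\in K:F\subseteq J\}$.

**(F2)** [5, 6] For a nonempty downward closed family $K\subseteq2^E$, put $\mathcal U_K=\{\theta\in\mathbb R^E:\{a:\theta_a=0\}\in K\}$. Then
$$H^n(\mathcal U_K)\cong\bigoplus_{J\subseteq E}\widetilde H^{n-1}(K_J),\qquad\text{where }\widetilde H^{-1}(\{\emptyset\})=\mathbb Z.$$

**(F3)** [17] A finite poset is contractible if it has an element $T_0$ and an order-preserving self-map $\phi$ with $T\le\phi(T)\ge T_0$ for all $T$. The same holds with both inequalities reversed.

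## B Extra propositions and lemmas

Identify subsets of a finite ordered set with Boolean vectors. A family $X$ of subsets is *convex* if it is the intersection of an upward closed and a downward closed family. Let $\mathcal C(X)$ be the cochain complex with basis $X$, graded by cardinality. Its differential is the simplicial coboundary with terms outside $X$ dropped. For downward closed $X$, we have $H^n(\mathcal C(X))=\widetilde H^{n-1}(X)$.

Write $X\approx X'$ if the two complexes have isomorphic cohomology up to a degree shift. We identify a Boolean formula with its set of satisfying assignments. The full cube on at least one variable is acyclic, so an upward closed family is $\approx$ its complement.

**Lemma 2.** *For any finite directed multigraph with $c(V)=0$,* $\;H^n(\mathcal F_J(G,c))\cong H^n(\mathcal C(K(G,c)_J))$.

*Proof.* For $F\subseteq E$, the sets whose entering edges all lie in $F$ are closed under union and intersection. Let $\mathcal P_F$ be the poset of positive sets among them. It is empty exactly when $F\in K(G,c)$. Otherwise, let $S^*$ maximize $c$ on it. For $S\in\mathcal P_F$,
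$$c(S\cup S^*)=c(S)+c(S^*)-c(S\cap S^*)\ge c(S)>0,$$
so $\mathcal P_F$ is contractible by (F3).

Form a double complex on pairs $(\mathbf S,F)$, where $F\subseteq J$ and $\mathbf S$ is a possibly empty chain in $\mathcal P_F$. The total degree is $|F|$ minus the length of $\mathbf S$. One differential deletes a member of $\mathbf S$, and the other adds an element to $F$.

The pairs with $F\notin K(G,c)$ span a subcomplex. It is acyclic, as one sees by filtering by $|F|$. The quotient is $\mathcal C(K(G,c)_J)$.

The pairs whose flag has backward set smaller than $J$ also span a subcomplex. For each such flag, $F$ ranges over a cube of positive dimension, so filtering by length shows that this subcomplex is acyclic too. The quotient is $\mathcal F_J(G,c)$. ∎

The definition of a pattern also applies to densely connected networks. Let $J(A)$ be the backward set of a pattern $A$.

**Lemma 3.** *In a densely connected network or a core, the backward set of every ordered partition equals $J(A)$ for a unique pattern $A$. A flag has backward set $J(A)$ if and only if:*

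1. *each member $S$ satisfies $P_{j-1}\subseteq S\subseteq P_j$ for some $j$ and does not split $R$;*
2. *each edge of $J(A)$ enters some member.*

*Such a flag contains $P_j$ for every hard junction $j$.*

*Proof.* Reverse the backward edges $J$ of an ordered partition. All edges now go weakly forward, and the reversed ones strictly forward. Thus every directed cycle is a cycle of $G$ and passes through $r$. The strong components are singletons and one set $R\ni r$, which is strongly connected in $G$.

Two components are joined by an edge unless they are neurons of the same layer. Group the components by their height in the acyclic graph of components. Each level is $R$ or lies in one layer. Consecutive levels are joined by an edge, so they do not lie in the same layer. The levels form a pattern with backward set $J$.

Conversely, consecutive parts of any pattern $A$ are completely joined, counting $R$ as one vertex. The construction applied to $J(A)$ therefore returns $A$, which proves uniqueness.

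Members of a flag with backward set $J(A)$ are closed under predecessors in the reversed graph. This gives condition 1. Under condition 1, only edges of $J(A)$ enter the members, and condition 2 says that all of them do.

Neurons of one layer have the same in-neighbors and out-neighbors. At a hard junction, every element of $A_{j+1}$ therefore sends an edge to every element of $A_j$, again counting $R$ as one vertex. Some member must contain $A_j$ and avoid $A_{j+1}$, and by condition 1 it is $P_j$. ∎

**Lemma 4.** *Let $Q$ be a nonempty subset of a layer, let $s\in\mathbb R$, and put*
$$\Pi=\{T:\emptyset\ne T\subsetneq Q,\ s+c(T)>0\}.$$
*The augmented chain complex of $\Pi$, graded by the number of members of a chain, has free homology. Its Poincaré polynomial in $\tau$ is $\pi(Q,s)$.*

*Proof.* The case $|Q|=1$ is immediate, so assume $|Q|\ge2$. Put $h(T)=s+c(T)$, and call the orderings in (2) *good*.

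We use the following observation. Let $z$ be an element of the ground set of a simplicial complex $\Sigma$. Call a face $\sigma$ *critical* if $\sigma\cup\{z\}\notin\Sigma$. If all critical faces are maximal, removing them leaves a cone or the void complex. The reduced homology is then free, with one generator of dimension $|\sigma|-1$ for each critical face. In the poset of nonempty faces, that dimension corresponds to chains with $|\sigma|$ members.

*Case 1: $c\le0$ on $Q$.* Let $z$ be the $\prec$-least element, which has the largest balance, and let $\Sigma=\Pi\cup\{\emptyset\}$. Suppose that $T$ is critical and $T\cup\{v\}\in\Sigma$ for some $v\notin T$. Then $T\cup\{z\}$ is a proper subset with $h(T\cup\{z\})\ge h(T\cup\{v\})>0$, a contradiction. So critical faces are maximal.

Partial sums are nonincreasing, so a good ordering descends to $z$ and then ascends. An ordering of this shape is determined by the set $T$ preceding $z$. It has $|T|$ descents and is good exactly when $T$ is critical.

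*Case 2: $c\ge0$ on $Q$.* Let $z$ be the $\prec$-greatest element, and let $\Sigma=\{Q\setminus T:T\in\Pi\}\cup\{\emptyset\}$. Since $z$ has the smallest balance, the same exchange shows that critical faces are maximal. A good ordering ascends to $z$ and then descends. An ordering of this shape is determined by the set $\sigma$ following $z$. It has $|\sigma|$ descents and is good exactly when $\sigma$ is critical.

*Case 3: both signs occur.* Put $Q^+=\{v\in Q:c_v>0\}$ and $Q^-=Q\setminus Q^+$. These sets maximize and minimize $h$, respectively. If $h(Q^+)\le0$, then $\Pi$ is empty and only the increasing ordering is good. If $h(Q^-)>0$, then $\Pi$ is a sphere of dimension $|Q|-2$ and only the decreasing ordering is good. Both outcomes agree with (2).

Suppose that $h(Q^-)\le0<h(Q^+)$. If $s\le0$, the map $T\mapsto T\cap Q^+$ contracts $\Pi$ by (F3). If $s>0$, the map $T\mapsto T\cap Q^-$ contracts the complement of $\Pi$ among the proper nonempty subsets. Alexander duality then shows that $\Pi$ is acyclic.

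It remains to exclude good orderings. If $u_i\in Q^+$ and $u_{i+1}\in Q^-$, then $i$ is an ascent and its partial sum is nonpositive. Moving away from $i$ in either direction, induction shows that the partial sums stay nonpositive and all positions are ascents. Hence $\{u_1,\dots,u_i\}=Q^+$, contradicting $h(Q^+)>0$. Likewise, if $u_i\in Q^-$ and $u_{i+1}\in Q^+$, all positions are descents, contradicting $h(Q^-)\le0$. Every ordering has an adjacent pair of one of these types. ∎

**Lemma 5.** *Let $X^0,X^1$ be the slices of a convex family $X$ along one variable. If one slice contains the other, their difference is convex and is $\approx X$. We call this cancelling the variable.*

*In particular, let $Y$ be convex and $z$ monotone in variables $x$, and let $\phi(x,h)$ be monotone. For new variables $t,g,h$, we have $Y\wedge t\approx Y\approx Y\wedge\neg t$, and*
$$Y\wedge(z\vee t)\approx Y\wedge\neg z,\tag{4}$$
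$$Y\wedge\neg(z\wedge g)\wedge(g\vee h)\wedge\phi(x,h)\approx Y\wedge\phi(x,z),\tag{5}$$
$$Y\wedge(z\vee t)\wedge(t\vee g)\wedge(g\vee h)\wedge\phi(x,h)\approx Y\wedge\phi(x,z).\tag{6}$$

*Proof.* Up to a shift, $\mathcal C(X)$ is the cone of the map $\mathcal C(X^0)\to\mathcal C(X^1)$ that keeps common basis elements and kills the others. This map is injective or surjective, and its cokernel or kernel is the complex of the difference. Convexity of $X$ makes the smaller slice upward or downward closed in the larger one, so the difference is convex.

Cancelling $t$ gives the first identities and (4). For (5), write $\phi_i=\phi(x,i)$. Cancelling $h$ leaves $Y\wedge\phi_1\wedge\neg(g\wedge(z\vee\phi_0))$. Cancelling $g$ then leaves $Y\wedge\phi_1\wedge(z\vee\phi_0)$, which equals $Y\wedge\phi(x,z)$. Finally, $(z\vee t)\wedge(t\vee g)=(z\wedge g)\vee t$, so (4) and (5) give (6). ∎

## C Proofs

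### C.1 Proof of Proposition 1

Let $K=K(G,c)$. It contains $\emptyset$ because $G$ is strongly connected, and $\mathcal H(c)\subseteq\mathcal U_K$. For each $F\in K$, choose $\xi^F\ge0$ with $B\xi^F=c$ and $\xi^F|_F=0$. On $\mathcal U_K$, define
$$\xi(\theta)=\frac{\sum_{F\in K}m_F(\theta)\,\xi^F}{\sum_{F\in K}m_F(\theta)},\qquad m_F(\theta)=\prod_{a\notin F}|\theta_a|.$$
The denominator is positive, $B\xi(\theta)=c$, and $\xi_a(\theta)=0$ whenever $\theta_a=0$. Therefore
$$\rho_s(\theta)_a=\operatorname{sign}(\theta_a)\sqrt{(1-s)\theta_a^2+s\,\xi_a(\theta)},\qquad0\le s\le1,$$
is a continuous homotopy. It preserves both $\mathcal U_K$ and $\mathcal H(c)$, starts at the identity, and ends in $\mathcal H(c)$. The inclusion is thus a homotopy equivalence. Apply (F2) and Lemma 2. ∎

### C.2 Proof of Theorem 1

Fix a pattern $A$. Junctions bordering $R$ are hard, and a junction between runs is hard exactly when the layer index decreases. Every backward edge therefore passes over a hard junction. By Lemma 3, the basis of $\mathcal F_{J(A)}$ consists of the flags of positive sets that satisfy condition 1 and contain $P_j$ for every hard $j$.

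Graded by length, this complex is a tensor product with one factor for each junction and each run.

- A hard junction gives $\mathbb Z$ in length one if $c(P_j)>0$, and zero otherwise.
- A soft junction gives $\mathbb Z$ in length zero if $c(P_j)\le0$. Otherwise $P_j$ is optional and the factor is acyclic.
- A run gives the complex of Lemma 4, with $s=c(P_{j-1})$.

By the Künneth formula, the homology is free. It vanishes unless the hard junctions are exactly those with $c(P_j)>0$. In that case it has one generator for each choice of a good ordering of every run.

Every set containing $r$ is strongly connected here. Concatenating the chosen orderings is therefore a bijection from the generators, over all patterns, to the admissible words. The generator for $w$ has length $\operatorname{des}(w)$, and $|J(A)|=\operatorname{back}(w)$. Proposition 1 concludes the proof. ∎

### C.3 Proof of Theorem 2

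By Lemma 1 it suffices to treat the core. Fix a pattern.

Suppose first that $R\ne\{r\}$. By strong connectivity, $R$ contains a neuron of $U$, or a neuron of $W$ receiving an edge from $r$. Either way, $R$ sends edges to all of $W$, and $r$ sends edges to all of $U$. Symmetrically, every hidden neuron sends an edge to $R$. No run is exposed, and the tensor decomposition of Appendix C.2 applies.

Now let $R=\{r\}$. Soft junctions can only have the forms $U|W$, $W|r$ and $r|U$. A stretch of soft junctions therefore lies within a sequence of types $U,W,r,U,W$. The backward edges passing over no hard junction impose exactly two kinds of conditions.

- For an interior exposed run, the flag has a member between the ends of the run, ends included. This comes from the edges between $r$ and the run on its other side.
- If two runs are exposed, the flag contains at least one of their inner ends. This comes from the edges between these two runs.

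For an exposed run, let $\mathcal L$ be the chain complex of the poset of positive sets between its ends. Include the empty chain exactly when the run is first or last. Let $\mathcal L'$ be the subcomplex avoiding the inner end. The exposed runs and their junctions contribute the tensor factor $\mathcal L$ if there is one such run, and
$$(\mathcal L_1\otimes\mathcal L_2)/(\mathcal L_1'\otimes\mathcal L_2')\tag{7}$$
if there are two. All other factors are as in Appendix C.2.

Since $c\le0$ on $U$ and $c\ge0$ on $W$, the inner end maximizes $c$ between the ends. If $\alpha\le0$, the poset is empty. If $\alpha>0$, it is a cone. Removing the inner end then leaves a cone if $\gamma>0$, and the poset $\Pi$ of Lemma 4 otherwise. Moreover, $\Pi$ is empty exactly when $\pi=1$. So $\mathcal L$ and $\mathcal L'$ have free homology, with the polynomials $\mu$ and $\mu'$ of the table.

Whenever $\mu'\ne0$, the map $H_*(\mathcal L')\to H_*(\mathcal L)$ is onto. Indeed, its target is zero or is generated by the empty chain or by any single point.

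If $\mu_1'\mu_2'=0$, the denominator of (7) is acyclic. Otherwise its homology surjects onto that of the numerator, and the homology of (7) is the kernel, shifted up in length by one. In both cases it is free, with the polynomial (3). Lemma 3 and Proposition 1 finish the proof. ∎

### C.4 Proof of Theorem 3

**Step 1: from $\Delta$ to a banded formula.** A *clause* is a disjunction of unnegated variables. A conjunction of clauses has *bandwidth at most $\beta$* if the variables can be ordered so that any two in a common clause are at distance at most $\beta$. We construct such a formula $\Phi\approx\Delta$ with $\beta=6b+14$.

Number the vertices $1,\dots,n$ as in the definition of pathwidth. Using one extra variable $x_0$, put
$$\nu_j=\bigwedge_{\substack{F\in\Delta\\F\subseteq\{1,\dots,j\}}}\ \bigvee_{\substack{0\le i\le j\\ i\notin F}}x_i,$$
where the empty face is included. The zero set of $\nu_n$ is $\Delta$, so $\nu_n\approx\Delta$.

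Call $1\le i\le j$ *live at time $j$* if it shares a face with a vertex larger than $j$. Let $Z_j$ list $\nu_j$, the live variables, and the disjunction of all other variables among $x_0,\dots,x_j$. This list has at most $b+2$ entries, and $Z_0=(x_0,x_0)$. We have
$$\nu_j=(\nu_{j-1}\vee x_j)\wedge\bigwedge_{\substack{F\in\Delta\\ \max F=j}}\ \bigvee_{\substack{0\le i<j\\i\notin F}}x_i.$$
Hence each entry of $Z_j$ is a monotone function of $Z_{j-1}$ and $x_j$.

For each entry of each $Z_j$, introduce variables $t,g,h$ and impose $(z\vee t)\wedge(t\vee g)\wedge(g\vee h)$. Here $z$ is the function just described, evaluated on $x_j$ and the $h$-variables of step $j-1$. At step $0$, take $z=x_0$. Expand $z\vee t$ into clauses, and add the clause consisting of the $h$-variable for $\nu_n$.

This defines $\Phi$. Applying (6) from the last step to the first gives $\Phi\approx\nu_n$. Each step has at most $3b+7$ variables, and each clause involves at most two consecutive steps. This proves the bandwidth bound.

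**Step 2: from the formula to a planar program.** A *program* acts on an ordered list of registers. It starts with one register holding $1$ and ends with one register. It has three instructions.

- COPY replaces a register by two adjacent copies.
- MAX replaces two adjacent registers by their maximum.
- BIT acts on one register and introduces a new Boolean variable.

In the *Boolean reading*, BIT records the content of the register as a clause and replaces that content by the new variable. The *formula of the program* is the conjunction of the recorded clauses and the final register.

A *round* is a sequence of COPYs, a sequence of MAXes, or a sequence of BITs on distinct registers. We construct two programs with formula $\approx\Phi$. In the first, the length of the list is bounded in terms of $\beta$. In the second, the number of rounds is.

A *state* consists of the variables introduced so far, the conjunction $\Psi$ of the recorded clauses, and the register contents $z_1,\dots,z_k$. Two states with $k$ registers are *equivalent* if their formulas $\Psi\wedge\phi(z_1,\dots,z_k,y)$ are $\approx$ for every monotone $\phi$ with additional variables $y$. Applying the same instruction to equivalent states gives equivalent states.

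A register is *blank* if it holds a variable occurring nowhere else in the state. The following operations are possible up to equivalence.

*(a) Splitting and merging blanks.* COPY followed by two BITs turns a blank $t$ into two blanks and records $t$. MAX followed by BIT turns adjacent blanks $t,t'$ into one and records $t\vee t'$. In each case Lemma 5 cancels the old variables.

*(b) Moving a blank past a register $z$.* Split the blank to obtain $(z,t,g,h)$. Copy $t$, take the maximum of the left copy with $z$, and apply BIT to the result. This records $z\vee t$ and leaves a blank in place of $z$. Repeat to record $t\vee g$ and $g\vee h$. The list now consists of three blanks followed by $h$. By (6), we may drop these clauses and replace $h$ by $z$. Merge the blanks. The mirror image moves a blank in the other direction.

Consider a segment of the list with a spare blank at its right end. By (a) and (b), we can *insert* a new variable anywhere in the segment. We can also *assert* a register, meaning record its content and delete it: apply BIT, then merge the resulting blank into the spare. Using copies, we can record the disjunction of adjacent registers while keeping any of them.

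*(c) Discarding a register $z$.* Insert $t$ beside it, record $z\vee t$ while deleting $z$, and assert $t$. The new clauses amount to $t$, which cancels.

*(d) Swapping adjacent registers $(z,z')$.* Perform the following steps.

| Operation | Resulting list |
|---|---|
| Copy both, take a maximum, insert $t$ | $(z,\ z\vee z',\ t,\ z')$ |
| Record $z\vee z'\vee t$ | $(z,\ t,\ z')$ |
| Copy $t$ twice, take maxima, insert $g',g$ | $(z\vee t,\ g',\ t,\ g,\ t\vee z')$ |
| Record $z\vee t\vee g'$ and $g\vee t\vee z'$ | $(g',\ t,\ g)$ |
| Record $g'\vee t\vee g$ | $(g',\ g)$ |
| Insert $h',h$; record $g'\vee h'$ and $g\vee h$ | $(h',\ h)$ |

The four clauses containing $t$ have conjunction $t\vee(z\wedge g)\vee(z'\wedge g')$. By (4) they may be replaced by $\neg(z\wedge g)\wedge\neg(z'\wedge g')$. Two applications of (5) then replace $(h',h)$ by $(z',z)$.

With swaps, we can record any clause on the registers of a segment and restore the segment afterward. This uses a bounded number of extra registers. The number of instructions is bounded in terms of the length of the segment.

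*The first program* begins with a BIT to create a spare blank. It then slides a window of $\beta+1$ variables along $\Phi$, inserting variables, recording clauses and discarding variables. It uses $\beta+O(1)$ registers.

*The second program* begins with a COPY round and a BIT round. These create all variables of $\Phi$ in consecutive blocks of size $\beta$ (the last may be shorter), with a spare blank after each block. Every clause lies in one block or two consecutive blocks, and two blocks support at most $2^{2\beta}$ distinct clauses. Record the clauses on the pairs of blocks $(1,2),(3,4),\dots$ in parallel, then on $(2,3),(4,5),\dots$, treating an unpaired block alone. Discard the variables in all blocks in parallel. One instruction in each segment takes at most three rounds, so the number of rounds is bounded in terms of $\beta$.

In both programs only blanks remain, up to equivalence. A last MAX round combines them, and Lemma 5 cancels their disjunction. Both formulas are therefore $\approx\Phi$.

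**Step 3: the arithmetic reading.** Now let the $j$-th BIT replace the content $z$ by $z-1+x_j$, where $x_j$ denotes its variable, and let it record nothing. The final register is a monotone integer-valued function $f(x)$. We claim that, up to a shift, the cohomology of the formula of the program is a direct summand of $H^*(\mathcal C(\{f\ge1\}))$.

Let $f_j$ be the output when the first $j$ BITs use the Boolean reading and the rest use the arithmetic one. Let $Y_j$ be the conjunction of the first $j$ clauses, and put $X_j=Y_j\cap\{f_j\ge1\}$. Then $X_0=\{f\ge1\}$, and the last $X_j$ is the formula of the program.

Fix $j$, and let $x$ denote all variables except $x_j$. In the computation of $f_{j-1}$, let $z(x)\in\{0,1\}$ be the input of the $j$-th BIT. Let $\eta(x,m)$ be the final output if that BIT returns $m$. Both functions are monotone. Cancelling $x_j$ gives
$$X_{j-1}\approx Z:=\{x\in Y_{j-1}:\ \eta(x,z(x)-1)<1\le\eta(x,z(x))\},\qquad X_j\approx Z\cap\{z=1\}.$$
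If $x\le x'$ in $Z$ had $z(x)=0$ and $z(x')=1$, we would get
$$1\le\eta(x,0)\le\eta(x',0)<1.$$
Thus the differential never connects the parts $z=0$ and $z=1$ of $Z$, and $\mathcal C(Z)$ is their direct sum. Induction on $j$ proves the claim.

**Step 4: from the program to a sparse graph.** Suppose the program has $T$ rounds and never more than $k$ registers. We define a totally ordered set of *bars*, each occupying an interval of layers.

- Two bars $\bot<\top$ occupy $[1,3T+3]$ and bound the list of registers.
- Each COPY creates a boundary between two registers, which a later MAX removes. If these happen in rounds $i$ and $i'$, the boundary is a bar occupying $[3i,3i']$.
- The $j$-th BIT, in round $i$, gives a bar $u_j$ occupying $\{3i\}$ and a bar $v_j$ occupying $\{3i+1\}$.

Bars of the first two kinds are *long*. When an instruction creates bars, insert them in the order immediately after the left boundary of its register. For a BIT, insert them as $v_j<u_j$. These two remain consecutive. Let $\lambda_j<\rho_j$ be the boundaries of the register of the $j$-th BIT. Each round has a single type, so:

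> (∗) If two distinct bars include a long one, the first layer of either differs from the last layer of the other by at least $2$.

Let $D$ be the set of pairs $(\sigma,\ell)$ such that the bar $\sigma$ occupies layer $\ell$. Define a graph $G'$ on $D$ with:

- *bar edges* $(\sigma,\ell)\to(\sigma,\ell+1)$;
- *bit edges* $u_j\to v_j$;
- *order edges* $(\sigma,\ell)\to(\sigma',\ell+1)$ for $\sigma<\sigma'$, at least one of them long.

Let $J'$ consist of the bar edges and the bit edges.

Contract each bar to a vertex, obtaining a graph $G''$, and let $J''$ be its set of bit edges. By (∗), for $\sigma<\sigma'$ with at least one long, $G''$ has an order edge $\sigma\to\sigma'$ exactly when their intervals meet. Exchanging $v_j$ and $u_j$ in the order, for every $j$, makes all edges of $G''$ increasing. So $G''$ is acyclic. With $\delta$ denoting unit vectors, put
$$c''=\delta_\bot-\delta_\top+\sum_j(\delta_{\rho_j}-\delta_{\lambda_j}+\delta_{v_j}-\delta_{u_j}).$$

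Let $F\subseteq J''$ have indicator vector $x$. Consider the proper nonempty sets $S$ of bars whose entering edges lie in $F$. Such a set contains $\bot$ and omits $\top$. At each layer $3i+2$, $0\le i\le T$, it meets the bars present in an initial segment, and so selects a register. The selected registers form a path through the program from the initial register to the final one. Conversely, every such path determines a permitted choice of $S$ on the long bars.

If the path avoids the $j$-th BIT, the bars $\lambda_j,\rho_j,u_j,v_j$ are all in $S$ or all outside it. The $j$-th term of $c''$ then contributes $0$. If the path uses that BIT, then $\lambda_j\in S$ and $\rho_j\notin S$. The only remaining constraint is that $v_j\in S$ implies $u_j\in S$ when $x_j=0$. The largest possible contribution is therefore $x_j-1$. Hence
$$\max_Sc''(S)=1+\max_{\text{paths}}\ \sum_{j\text{ on the path}}(x_j-1)=f(x).$$
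By (F1), $K(G'',c'')_{J''}=\{f\le0\}$.

To return to $G'$, choose an integer vector $c^0$ on $D$ whose sum along each bar $\sigma$ is $c''_\sigma$. Put $c'=c^0+\Lambda B'\mathbf 1$, where $B'$ is the incidence matrix of $G'$ and $\mathbf 1$ is the indicator vector of the bar edges.

Every solution of $B'\xi=c'$ restricts to a solution for $(G'',c'')$. Conversely, each solution for $(G'',c'')$ extends uniquely, because bars are paths. Its value on a bar edge is $\Lambda$ plus an affine function, independent of $\Lambda$, of the other values. The nonnegative solutions for $(G'',c'')$ form a bounded set, since $G''$ is acyclic. For a large integer $\Lambda$, all their extensions are thus strictly positive on the bar edges. Consequently
$$K(G',c')_{J'}=K(G'',c'')_{J''}=\{f\le0\}\approx\{f\ge1\}.\tag{8}$$

**Step 5: embedding in a fully connected network.** Take any fully connected network with at least $3T+3$ hidden layers, all of width at least $2k+2$, and let $G$ be its graph. Each layer is occupied by at most $2k+1$ bars. We can therefore identify the pairs $(\sigma,\ell)\in D$ with distinct neurons of $V_\ell$, leaving an unused neuron in every hidden layer. The set $R=V\setminus D$ is strongly connected and sends an edge to every neuron of $D$.

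Order $D$ by bars, and within a bar by decreasing layer. Append $R$ as a last part, and let $J$ be the backward set of this ordered partition. Its intersection with the edges of $G'$ is $J'$. We claim that the ordered partitions of $G$ with backward set $J$ are exactly those of $G'$ with backward set $J'$, followed by the part $R$.

If $y$ has backward set $J$, strong connectivity makes $y$ constant on $R$. The edges from $R$ to $D$ then place $R$ after all of $D$. This proves one inclusion.

Conversely, suppose $y$ has backward set $J'$ on $G'$, and append $R$. Then $y(\sigma,\ell)$ decreases strictly with $\ell$, and $y$ increases weakly along order edges. Edges meeting $R$ have the required direction. Two kinds of edges inside $D$ are missing from $G'$ and must be checked.

*Edges $(\sigma',\ell)\to(\sigma,\ell+1)$ with $\sigma<\sigma'$, at least one of them long.* Let $\ell_0\le\ell+1$ be the first layer of $\sigma$, and $\ell_1\ge\ell$ the last layer of $\sigma'$. By (∗), $\ell_0\le\ell_1-2$. For $m=\max(\ell_0,\ell-1)$, both $(\sigma,m)$ and $(\sigma',m+1)$ lie in $D$, and
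$$y(\sigma,\ell+1)\le y(\sigma,m)\le y(\sigma',m+1)\le y(\sigma',\ell).$$
At least one outer inequality is strict, since $m$ cannot equal both $\ell+1$ and $\ell-1$. The edge is backward, as required.

*Edges $u_j\to v_{j'}$ for distinct BITs of the same round $i$.* A long bar $\sigma$ separates their registers and occupies all layers from $3i-1$ to $3i+2$. The two neurons of the BIT below $\sigma$ satisfy $y\le y(\sigma,3i+1)$. Those of the BIT above $\sigma$ satisfy $y\ge y(\sigma,3i)>y(\sigma,3i+1)$. So these edges also have the required direction, and the claim holds.

Let $v^*=(\top,1)$. If $\ell_0$ is the first layer of a bar $\sigma\ne\top$, then
$$y(\sigma,\ell)\le y(\sigma,\ell_0)\le y(\top,\ell_0+1)\le y(v^*).$$
Thus $v^*$ always lies in the last part of $D$. Set $c=c'+\delta_{v^*}$ on $D$, and choose the other hidden balances arbitrarily. Every flag with backward set $J$ ends in $D$, and $c(D)=1$. Its other members omit $v^*$, so $c$ and $c'$ agree on them. Removing the last member gives, up to a degree shift,
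$$\mathcal F_J(G,c)\cong\mathcal F_{J'}(G',c').\tag{9}$$

All members of these flags are nonempty subsets of $D$, where $c$ is integral. Subtracting any $\varepsilon_v\in(0,1/|D|)$ from each $c_v$, $v\in D$, does not change which of them are positive. So (9) holds on a nonempty open set of hidden balances. The critical values of the polynomial map from weights to hidden balances form a semialgebraic set of measure zero, which is nowhere dense. After shrinking the open set, $\mathcal H(c)$ is therefore smooth.

**Conclusion.** By Steps 1–3, $\widetilde H^*(\Delta)$ is a shifted summand of $H^*(\mathcal C(\{f\ge1\}))$. By (8), Lemma 2 and (9), the latter is a shift of $H^*(\mathcal F_J(G,c))$. By Proposition 1, this is a summand of $H^*(\mathcal H(c))$.

The second program of Step 2 bounds $T$ in terms of $b$, which gives case 1 of the theorem. The first bounds $k$ in terms of $b$, which gives case 2. ∎
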